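\documentclass[10pt,leqno]{article}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,mathtools,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Flatness at Every Sample Size:\\ Soft Rank and the Generalization Gap of Calibrated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shoham, Mor-Yosef and Avron showed that the expected generalization gap of a calibrated network is asymptotically the soft rank of its Fisher matrix divided by the sample size. Their theorem needs three noncorrelation identities, a regular minimum, and calibration at the population minimizer. We observe that with weight decay on a linear output layer, the last condition holds only for the zero network. We then prove a finite-sample law in which calibration is required of the trained network. For softmax classifiers whose probabilities stay away from zero, the gap and the soft rank of the learned Fisher matrix, divided by the sample size, agree up to logarithmic factors. No noncorrelation, uniqueness, nondegeneracy or correct specification is assumed. The law covers overparameterized matrix factorization networks of any depth with arbitrary bounded features. With the output-layer Fisher matrix and one factor of the input dimension, it also covers two-layer ReLU networks of unlimited width. Its lower half holds for the linear output layer of every architecture. We quantify the effect of miscalibration, and show that neither the miscalibration term nor a logarithmic factor can be removed.
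\end{abstract}

\section{Introduction}

Whether the curvature of the loss at a minimum predicts generalization is a long-standing question. The usual measures, the trace and the largest eigenvalue of the Hessian, are known to be unreliable \citep{dinh,andri}. \citet{shoham} argued for the \emph{soft rank}
\[
\rank_\lambda(F)\coloneqq\trace\bigl(F(F+\lambda I)^{-1}\bigr),
\]
where $F$ is the Fisher matrix and $\lambda$ is the weight decay. Their main result (Propositions 4.1 and 4.2 there), derived from a formula of \citet{shibata}, is
\begin{equation}\label{eq:source}
\lim_{n\to\infty}n\,\E[\Gap]=\rank_\lambda(F(\theta^\star))+O(\lambda).
\end{equation}
Here $\theta^\star$ is a regular minimizer of the regularized population loss. The model must be calibrated at $\theta^\star$, and its errors and confidences must satisfy three noncorrelation identities involving the first two derivatives of the network.

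Does this law describe a network trained on a finite sample? Eq.~\eqref{eq:source} cannot tell us. Its limit is taken with the model and $\lambda$ fixed, which rules out having many more parameters than samples. There is also a more basic obstacle. If the output layer is linear and subject to weight decay, calibration at $\theta^\star$ forces $\theta^\star=0$ (Proposition~\ref{prop:vacuous}). Weight decay makes the population minimizer underconfident. On a finite sample, overfitting pushes in the opposite direction, so calibration should be required of the \emph{trained} network $\hat\theta$.

We show that the law survives this change and no longer needs the limit. Let $r$ be the expected soft rank of the Fisher matrix at $\hat\theta$, computed from the training inputs and $n$ further unlabeled inputs. Let $U\ge0$ measure underconfidence; it vanishes for calibrated and for overconfident networks. Our main result, Theorem~\ref{thm:main}, is
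\begin{equation}\label{eq:intro}
\frac{r-1}{Cn}\;\le\;\E[\Gap]\;\le\;C\left(\frac{\ell\,(r+1)}{n}+\sqrt{U\,\frac{\ell\,(r+1)}{n}}\right).
\end{equation}
For deep matrix factorization networks, $\ell$ is the cube of a logarithm. The constant $C$ depends only on the depth and on a lower bound for the class probabilities. This improves on Eq.~\eqref{eq:source} in three ways.
\begin{itemize}
\item The sample size and the weight decay are arbitrary, and the number of parameters may be far larger than $n$.
\item The bound on the probabilities replaces the two noncorrelation identities for first derivatives. The identity for second derivatives, which removes the nonconvex part of the Hessian, is dropped altogether. Minima may be non-unique and degenerate.
\item Calibration is weakened to the single scalar condition $U=0$, and its failure has an explicit price.
\end{itemize}
In exchange we give up the constant one, and Section~\ref{sec:tight} shows that a logarithmic loss is unavoidable when $U=0$. We also restrict attention to softmax classification, and our upper bound needs one of the two architectures of Section~\ref{sec:families}.

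The difficulty is that $F(\hat\theta)$ describes the network only infinitesimally, at a point chosen by the labels. Our main tool, Theorem~\ref{thm:kernel}, says that for an arbitrary quadratic map the classical kernel bound holds at all parameters simultaneously, each with its own tangent kernel.

\subsection{Additional Related Work}

Finite-sample bounds in terms of an effective dimension are known for convex self-concordant losses \citep{marteau,ostrovskii}. \citet{spokoiny} obtains sharp expansions when the expected loss is convex and its stochastic part is linear. These results expand around a population minimizer with an invertible regularized Hessian.

Two recent papers evaluate the complexity at the trained model, as we do. \citet{kharel} bound the stability of nonlinear least squares under replacement of a response. They work at nondegenerate local minimizers, with an extension to symmetry directions, and their analysis involves the full regularized Hessian, including its residual term. \citet{lixu} treat fully connected nonlinear networks of any depth, which our upper bound does not cover. Their bound has the form $(n^{-1}\sum_l(d_l+d_{l-1})d_{\mathrm{eff},l})^{1/2}$, where the $d_l$ are the widths and $d_{\mathrm{eff},l}$ is an effective dimension of the activations. Earlier, \citet{suzuki} obtained compression bounds from the spectra of activations; see \citet{bach} for the underlying leverage score sampling. In comparison, Eq.~\eqref{eq:intro} has the rate $r/n$ when $U=0$, involves neither the width nor the residual curvature, and is two-sided. We know of no earlier result of this kind for networks that learn their features.

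\citet{ding} study flatness in matrix factorization through the trace of the Hessian. The effect of weight decay on calibration was documented by \citet{guo}, and \citet{carrell} relate calibration to generalization empirically. A balance between the weight penalty and the soft rank, which drives our proof, appears in Bayesian form in \citet{mackay}. We credit technical tools where they are used.

\section{Preliminaries}

\subsection{Regularized Maximum Likelihood for Softmax Networks}

There are $K+1$ classes, encoded by the zero vector and the standard basis of $\R^K$. For logits $u\in\R^K$ the cost is
\[
c(y,u)\coloneqq\log\Bigl(1+\sum_ke^{u_k}\Bigr)-y^\top u,
\]
and the predicted probabilities are $\pi_y(u)\coloneqq e^{-c(y,u)}$. The Hessian $\Sigma(u)\coloneqq\nabla_u^2c\preceq I$ is the covariance of $y$ under $\pi(u)$. If a label distribution $\pi$ gives every class probability at least $p$, its covariance is at least $p^2I$, because $\mathrm{Var}(v^\top y)\ge\sum_k\pi_0\pi_kv_k^2$.

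Let $z_i=(x_i,y_i)$, $1\le i\le2n$, be i.i.d. The first $n$ points form the training set. Put $\mu\coloneqq n\lambda$ and $c_z(\theta)\coloneqq c(y,\net_\theta(x))$, where $\net_\theta$ is the network. Let $\hat\theta$ be any measurable choice of a global minimizer of
\[
\sum_{i\le n}c_{z_i}(\theta)+\frac\mu2\|\theta\|^2,
\]
and define
\[
\Gap\coloneqq\E_z[c_z(\hat\theta)]-\frac1n\sum_{i\le n}c_{z_i}(\hat\theta).
\]
This is the gap of \citet{shoham}, in which the penalty cancels.

\subsection{Two Families of Overparameterized Networks}\label{sec:families}

Fix an integer $L\ge2$.

\begin{definition}
A \emph{factorized network} has weights $W_l\in\R^{d_l\times d_{l-1}}$, hidden widths at least $\min(d_0,d_L)$, and logits
\[
\net_\theta(x)_k=\ip{\Phi_k(x)}{W_L\cdots W_1},
\]
where the feature matrices $\Phi_k(x)$ have spectral norm at most one. We set $\ell\coloneqq\log^3(d_0+d_L+n+1/\lambda)$.
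\end{definition}

Examples are deep linear networks, deep matrix sensing and completion, and bilinear hidden layers ($\Phi(x)=xx^\top$). No isometry or incoherence is assumed.

\begin{definition}
Let $\phi(w,x)$ be positively homogeneous of degree $L-1$ in $w\in\R^d$ and $1$-Lipschitz on the unit ball. A \emph{branch network} is
\[
\net_\theta(x)=\sum_jv_j\,\phi(w_j,x),\qquad v_j\in\R^K,
\]
and training is over all finite numbers of branches.\footnote{The minimum is attained with at most $nK$ branches. With more, the branch outputs on the sample are linearly dependent. The least penalty for scaling an output by $t\ge0$ is proportional to $t^{2/L}$, which is concave, so moving along the dependency removes a branch at no cost.} We set $\ell\coloneqq d\log^3(2+n+1/\lambda)$.
\end{definition}

The main example is the two-layer ReLU network, $\phi(w,x)=(w^\top x)_+$ with $\|x\|\le1$.

In both families $\net_{t\theta}=t^L\net_\theta$ for $t>0$. Comparison with $\theta=0$ gives $\|\hat\theta\|^2\le2\log(K+1)/\lambda$. A factorized minimizer is also \emph{balanced}, meaning $W_{l+1}^\top W_{l+1}=W_lW_l^\top$, since a change of basis in a hidden layer affects only the penalty. Let $\Theta_0$ be the set of parameters that obey this norm bound and, in the factorized case, are balanced. Put
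\[
R\coloneqq\bigl(2+2\log(K+1)/\lambda\bigr)^L .
\]
On $\Theta_0$ we have $\|\theta\|^{2j}\le R$ for $j\le L$, and $|\net_\theta(x)_k|\le\|\theta\|^L\le\sqrt R$.

Overparameterization enters through the following property:
\begin{equation}\label{eq:mid}
\text{for all $\theta,\theta'$ there is $\theta''$ with }\ \net_{\theta''}=\tfrac12(\net_\theta+\net_{\theta'}),\quad\|\theta''\|^2\le\|\theta\|^2+\|\theta'\|^2 .
\end{equation}
To see this, run the two networks side by side and halve the last layer. For factorized networks the width can then be reduced again. Indeed, the least squared norm of a factorization of $W$ is $L\sum_j\sigma_j(W)^{2/L}$ for all hidden widths that are at least $\rank W$ \citep{dai}.

\subsection{Fisher Information and Soft Rank}

Let $J_i(\theta)$ be the Jacobian of $\net_\theta(x_i)$. For factorized networks it is taken with respect to all weights. For branch networks it is taken with respect to the output weights $v_j$, so $\phi$ need not be differentiable. Define
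\begin{equation}\label{eq:F}
\hat F\coloneqq\frac1{2n}\sum_{i\le2n}J_i(\hat\theta)^\top\Sigma(\net_{\hat\theta}(x_i))J_i(\hat\theta),\qquad r\coloneqq\E[\rank_\lambda(\hat F)].
\end{equation}
The held-out labels are not used in $\hat F$.

The soft rank is monotone and subadditive on positive semidefinite matrices, and is at most the sum of the soft ranks of the diagonal blocks \citep[Section 6]{shoham}. From the eigenvalues one also sees that $\rank_\lambda(JJ^\top)=\rank_\lambda(J^\top J)$, that $\rank_\lambda(S)\le\trace(S)/\lambda$, and that $\rank_\lambda(tS)\ge t\rank_\lambda(S)$ for $0\le t\le1$.

\subsection{Calibration and Confidence}

A predictor $\net$ is \emph{calibrated} if the law of $y$ given $\net(x)$ is $\pi(\net(x))$. Let
\[
\psi(y,u)\coloneqq u^\top\nabla_uc(y,u)=\frac{d}{dt}c(y,tu)\Big|_{t=1}.
\]
Under calibration $\nabla_uc$ has conditional mean zero given $\net(x)$, so $\E[\psi(y,\net(x))]=0$.

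\begin{proposition}\label{prop:vacuous}
Consider any network with parameters $\theta=(w,w')$ whose output is linear in $w$ and bounded in $x$. Suppose that it is calibrated at an interior local minimizer $\theta^\star$ of $\E[c_z(\theta)]+\frac\lambda2\|\theta\|^2$. Then $\theta^\star=0$.
\end{proposition}
\begin{proof}
Differentiating along $(tw^\star,w'^\star)$ at $t=1$ gives $\E[\psi(y,\net_{\theta^\star}(x))]=-\lambda\|w^\star\|^2$. Hence $w^\star=0$. At $w=0$ the output vanishes for every $w'$, so local minimality gives $w'^\star=0$.
\end{proof}

We therefore turn to the trained network.

\begin{definition}
The \emph{underconfidence} of the trained network is
\[
U\coloneqq\max\bigl\{0,\,-\E[\psi(y,\net_{\hat\theta}(x))]\bigr\},
\]
where the expectation is over the training set and an independent test point.
\end{definition}

By convexity, $U=0$ exactly when multiplying the logits by a constant larger than one cannot lower the expected test loss. In particular $U=0$ if the trained network is calibrated, even if only on average over training sets.

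\begin{assumption}\label{ass}
For some $p>0$, every class has true conditional probability at least $p$, almost surely. Moreover $\Prob(\calE)\ge1-1/(nKR)$, where $\calE$ is the event that all probabilities predicted by $\hat\theta$ at $x_1,\dots,x_{2n}$ are at least $p$.
\end{assumption}

The condition on the true probabilities is needed only for lower bounds. Note that $K+1\le1/p$.

\section{Can Sharp Minima Generalize? A Bound for Every Architecture}

We first show that a large soft rank forces a large gap. Calibration plays no role here.

\begin{theorem}\label{thm:lower}
Consider any network that is bounded on bounded parameter sets, uniformly in $x$, and is affine in a block $w$ of its parameters. Let $\hat F_w$ be given by Eq.~\eqref{eq:F} with Jacobians taken with respect to $w$. If all true class probabilities are at least $p$, then
\[
n\,\E[\Gap]\ge\frac{p^3}4\,\E\bigl[\mathbf 1_\calE\rank_\lambda(\hat F_w)\bigr].
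\]
\end{theorem}

The proof combines the replace-one argument of \citet{bousquet} with a Shtarkov sum over the label of one point. Such sums are used for a different purpose by \citet{mourtada}.

\begin{proof}
Let $J_i$ be the Jacobians with respect to $w$ at $\hat\theta$, and put
\[
M\coloneqq\mu I+\sum_{i\le2n}J_i^\top J_i,\qquad t_i\coloneqq\trace(J_iM^{-1}J_i^\top).
\]
Then $\sum_{i\le 2n}t_i=\rank_\mu(\sum_iJ_i^\top J_i)\ge\rank_\lambda(\hat F_w)$.

Fix $i\le n$ and let $\Psi(\theta)\coloneqq\sum_{j\le n,\,j\ne i}c_{z_j}(\theta)+\frac\mu2\|\theta\|^2$. Define
\[
h(z)\coloneqq\min_\theta\,(\Psi+c_z)(\theta),\qquad\Delta_i(z)\coloneqq\Psi(\hat\theta)+c_z(\hat\theta)-h(z)\ge0 .
\]
Since $\E[h(z_{n+i})]=\E[h(z_i)]=\E[\Psi(\hat\theta)+c_{z_i}(\hat\theta)]$, we have
\begin{equation}\label{eq:replace}
n\,\E[\Gap]=\sum_{i\le n}\E[\Delta_i(z_{n+i})].
\end{equation}
Suppose that the input of $z$ is $x_i$ or $x_{n+i}$, and freeze the parameters outside $w$ at their trained values. The Hessian of $\Psi+c_z$ in $w$ is then everywhere at most $M$. Its gradient at $\hat\theta$ is $\gamma\coloneqq\nabla_wc_z(\hat\theta)-\nabla_wc_{z_i}(\hat\theta)$. Taking the step $-M^{-1}\gamma$ shows that
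\begin{equation}\label{eq:step}
\Delta_i(z)\ge\tfrac12\gamma^\top M^{-1}\gamma .
\end{equation}
Take $z=z_{n+i}$ and average over its label, whose conditional covariance is at least $p^2I$. This gives
\begin{equation}\label{eq:fresh}
\E[\Delta_i(z_{n+i})]\ge\tfrac12p^2\,\E[t_{n+i}].
\end{equation}

For the training inputs, consider
\[
\Lambda(x)\coloneqq\log\sum_y\pi_y(\net_{\hat\theta}(x))\,e^{\Delta_i(x,y)}=\Psi(\hat\theta)+\log\sum_ye^{-h(x,y)} .
\]
The function $h$ is independent of $x_i$ and $x_{n+i}$, so the second expression gives $\E[\Lambda(x_i)]=\E[\Lambda(x_{n+i})]$. The first expression gives
\[
\E[\Lambda(x_{n+i})]\le\E\bigl[\max_y\Delta_i(x_{n+i},y)\bigr]\le p^{-1}\E[\Delta_i(z_{n+i})].
\]
By Jensen's inequality and Eq.~\eqref{eq:step} with $\gamma=J_i^\top(y_i-y)$, it also gives
\[
\Lambda(x_i)\ge\sum_y\pi_y(\net_{\hat\theta}(x_i))\,\Delta_i(x_i,y)\ge\tfrac12p^2\,\mathbf 1_\calE\,t_i .
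\]
Hence $\E[\Delta_i(z_{n+i})]\ge\frac12p^3\E[\mathbf 1_\calE t_i]$. Average this with Eq.~\eqref{eq:fresh}, sum over $i$, and use Eq.~\eqref{eq:replace}.
\end{proof}

\section{Learned or Fixed? On the Cost of Learning the Tangent Kernel}

Consider a linear model $f=Jw$ with a fixed matrix $J$, and a standard Gaussian vector $\xi$. The correlation $\ip\xi f$ is at most of order $\rank_\mu(JJ^\top)^{1/2}(\|f\|^2+\mu\|w\|^2)^{1/2}$. We show that, up to logarithms, this remains true when $J$ is the Jacobian of a quadratic map at a point that may depend on $\xi$.

\subsection{Quadratic Maps}

Let $A_1,\dots,A_m$ be symmetric $D\times D$ matrices of spectral norm at most one, and write $A(\zeta)\coloneqq\sum_i\zeta_iA_i$. Let $\Omega$ be the set of finite lists $\omega=(\alpha_j,u_j)_j$ in $\R\times\R^D$ with $\sum_j\|u_j\|^2\le R_0$. Each list has an output $f_\omega\in\R^m$, a Gram matrix $G_\omega\succeq0$, and a size:
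\[
(f_\omega)_i\coloneqq\sum_j\alpha_ju_j^\top A_iu_j,\qquad(G_\omega)_{ii'}\coloneqq\sum_j\ip{A_iu_j}{A_{i'}u_j},\qquad|\omega|^2\coloneqq\sum_j\alpha_j^2\|u_j\|^2 .
\]
Fix $g\in\R^m$ and $\mu>0$, and put
\[
\rho(\omega)^2\coloneqq1+\|f_\omega-g\|^2+\mu|\omega|^2,\qquad T\coloneqq\lceil\log_2(2+mR_0/\mu)\rceil,\qquad\ell_0\coloneqq T^2\log(4DT).
\]

\begin{theorem}\label{thm:kernel}
Let $\xi\sim N(0,I_m)$. There is a random variable $V\ge0$ with $\E[V]\le1$ such that, simultaneously for all $\omega\in\Omega$,
\[
\ip\xi{f_\omega-g}\le C_0\,\rho(\omega)\sqrt{\ell_0\bigl(\rank_\mu(G_\omega)+1\bigr)+V},
\]
where $C_0$ is a universal constant.
\end{theorem}

The idea is to describe $\omega$ by a few Gaussian vectors that $G_\omega$ nearly annihilates. Such vectors are not too rare when the soft rank is small. Lemma~\ref{lem:flanders} in the appendix shows that the set of all lists compatible with them has small Gaussian width. The change of measure at the end follows the PAC-Bayesian method \citep{mcallester}.

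\begin{proof}
\emph{Step 1: the variable $V$.} Let $q\coloneqq\lceil1600\log(4DT)\rceil$. Let $Z=(\zeta_{t,l})$ be an array of $Tq$ vectors in $\R^m$, and let $\nu_0$ be the standard Gaussian law on such arrays. For an integer $s\ge1$ define
\[
\Omega_s(Z)\coloneqq\Bigl\{\omega\in\Omega:\frac1q\sum_{t,l}\zeta_{t,l}^\top G_\omega\zeta_{t,l}<4T\mu s\Bigr\},\qquad
h_s(Z,\xi)\coloneqq\sup_{\omega\in\Omega_s(Z)}\frac{\ip\xi{f_\omega-g}}{\rho(\omega)} .
\]
The set $\Omega_s(Z)$ contains the empty list. The function $h_s$ is lower semicontinuous, and it is $1$-Lipschitz in $\xi$. Put $\bar h_s(Z)\coloneqq\E_\xi[h_s]$. Gaussian concentration gives $\Prob_\xi(h_s-\bar h_s>t)\le e^{-t^2/2}$, and hence $\E_\xi[e^{(h_s-\bar h_s)_+^2/4}]\le2$. Define
\begin{equation}\label{eq:V}
V\coloneqq\log\sum_{s\ge1}2^{-s}\int e^{(h_s(Z,\xi)-\bar h_s(Z))_+^2/4}\,d\nu_0(Z).
\end{equation}
Then $V\ge0$, and $\E[V]\le\log2$ by Jensen's inequality.

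\emph{Step 2: arrays adapted to $\omega$.} Fix $\omega$, and put
\[
s\coloneqq\lfloor\rank_\mu(G_\omega)\rfloor+1,\qquad Q\coloneqq\mu(G_\omega+\mu I)^{-1}\preceq I .
\]
Let $\nu$ be the law under which the $\zeta_{t,l}$ are i.i.d.\ $N(0,Q)$. Since $\trace(QG_\omega)\le\mu s$, Markov's inequality gives $\omega\in\Omega_s(Z)$ with $\nu$-probability at least $3/4$.

For $\zeta\sim N(0,Q)$ we have $\E[A(\zeta)^2]\preceq\sum_iA_i^2\preceq mI$. Apply Lemma~\ref{lem:flanders} to $Y=A(\zeta)$, with copies $A(\zeta_{t,l})$ and $\sigma^2=m$. Let $\mathcal G$ be the set of arrays for which its conclusion holds and $\omega\in\Omega_s(Z)$. Then $\nu(\mathcal G)\ge1/2$.

Fix $Z\in\mathcal G$, and let $S$ and $\Gamma$ be as in the lemma. Every $\omega'=(\alpha_j,u_j)_j\in\Omega_s(Z)$ satisfies
\[
\sum_ju_j^\top Su_j=\frac1q\sum_{t,l}\zeta_{t,l}^\top G_{\omega'}\zeta_{t,l}<4T\mu s,\qquad4^{-T}m\sum_j\|u_j\|^2\le\mu .
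\]
The definition of $\Gamma$ and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:tail}
|\ip\zeta{f_{\omega'}}|\le\sum_j|\alpha_j|\,|u_j^\top A(\zeta)u_j|\le\Gamma\,|\omega'|\sqrt{5T\mu s}\le\Gamma\rho(\omega')\sqrt{5Ts}.
\end{equation}

\emph{Step 3: the width of $\Omega_s(Z)$.} To bound $\bar h_s(Z)$, write a standard Gaussian vector as $\zeta+\zeta'$, with $\zeta'\sim N(0,I-Q)$ independent of $\zeta$. Then $\E\|\zeta'\|^2=\rank_\mu(G_\omega)\le s$. Choose $\omega_0\in\Omega_s(Z)$ such that $\rho(\omega_0)\le2\rho(\omega')$ for all $\omega'\in\Omega_s(Z)$. We have
\[
\ip{\zeta+\zeta'}{f_{\omega'}-g}=\ip{\zeta'}{f_{\omega'}-g}+\ip\zeta{f_{\omega'}}-\ip\zeta{f_{\omega_0}}+\ip\zeta{f_{\omega_0}-g}.
\]
By Eq.~\eqref{eq:tail}, this expression divided by $\rho(\omega')$ is at most
\[
\|\zeta'\|+3\Gamma\sqrt{5Ts}+2|\ip\zeta{f_{\omega_0}-g}|/\rho(\omega_0).
\]
The last term has mean at most $2$, and $\E[\Gamma]\le10\sqrt{2\log(4DT)}$. Thus $\bar h_s(Z)\le C_1\sqrt{\ell_0s}$ for all $Z\in\mathcal G$, with $C_1$ universal.

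\emph{Step 4: change of measure.} For $x\ge0$ we have $\log(1+x)\le(1+\log(1+x))\frac x{1+x}$. Since $\|G_\omega\|\le\trace G_\omega\le mR_0$, it follows that $\log\det Q^{-1}\le2Ts$. As $Q\preceq I$,
\[
\frac{d\nu}{d\nu_0}\le(\det Q)^{-Tq/2}\le e^{T^2qs},\qquad\text{so}\qquad\nu_0(\mathcal G)\ge\tfrac12e^{-T^2qs}.
\]
Keep only the index $s$ and the set $\mathcal G$ in Eq.~\eqref{eq:V}. For every $\xi$ we obtain
\[
\frac14\left(\frac{\ip\xi{f_\omega-g}}{\rho(\omega)}-C_1\sqrt{\ell_0s}\right)_+^2\le V+(s+1)\log2+T^2qs .
\]
The claim follows because $T^2q\le1601\ell_0$ and $V$ does not depend on $\omega$.
\end{proof}

\subsection{From Quadratic Maps to Networks}

From here on, $C$ denotes constants that are bounded by a polynomial in $L$ and $1/p$. Fix $x_1,\dots,x_{2n}$ and let $m\coloneqq2nK$. Stack the logits into $f_\theta\in\R^m$ and the Jacobians into a matrix $J_\theta$ with $m$ rows. For $g\in\R^m$ put
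\[
\rho(\theta)^2\coloneqq1+\|f_\theta-g\|^2+\mu\|\theta\|^2,\qquad s(\theta)\coloneqq\rank_\mu(J_\theta J_\theta^\top).
\]

\begin{proposition}\label{prop:offset}
For both families of networks and every $\eta>0$,
\[
\E_\xi\sup_{\theta\in\Theta_0}\bigl[\ip\xi{f_\theta-g}-P_\eta(\theta)\bigr]\le0,\qquad\text{where}\quad P_\eta(\theta)\coloneqq\eta\rho(\theta)^2+\frac{C\ell\,(s(\theta)+1)}\eta .
\]
\end{proposition}
\begin{proof}
We construct matrices $A_i$ and, for each $\theta\in\Theta_0$, a list $\omega\in\Omega$ with $R_0=2KR$, such that
\begin{equation}\label{eq:embed}
\|f_\omega-f_\theta\|^2\le1/m,\qquad|\omega|\le\|\theta\|,\qquad\rank_\mu(G_\omega)\le2s(\theta)+2 .
\end{equation}

\emph{Factorized networks.} For each of the $m$ feature matrices $\Phi=\Phi_k(x_i)$, take $A=\left(\begin{smallmatrix}0&\Phi\\\Phi^\top&0\end{smallmatrix}\right)$, so that $D=d_0+d_L$. Let $W=W_L\cdots W_1=\sum_j\sigma_ja_jb_j^\top$ be a singular value decomposition with $\sigma_j>0$. Set
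\[
u_j\coloneqq\sigma_j^{1-1/L}(a_j,b_j),\qquad\alpha_j\coloneqq\tfrac12\sigma_j^{2/L-1}.
\]
Then $f_\omega=f_\theta$. Write $W_{l:l'}\coloneqq W_l\cdots W_{l'}$. As in \citet{arora}, repeated use of balancedness gives $\|\theta\|^2=L\sum_j\sigma_j^{2/L}$ and
\[
W_{L:2}W_{L:2}^\top=\sum_j\sigma_j^{2-2/L}a_ja_j^\top,\qquad W_{L-1:1}^\top W_{L-1:1}=\sum_j\sigma_j^{2-2/L}b_jb_j^\top .
\]
Thus $|\omega|^2=\|\theta\|^2/(2L)$ and $\sum_j\|u_j\|^2\le2\|\theta\|^{2L-2}\le R_0$. The gradients of $\ip\Phi W$ with respect to $W_1$ and $W_L$ are $W_{L:2}^\top\Phi$ and $\Phi W_{L-1:1}^\top$. By the last display, their Gram matrices sum to $G_\omega$. Hence $G_\omega\preceq J_\theta J_\theta^\top$.

\emph{Branch networks.} Let $\mathcal W$ be an $\varepsilon$-net of the unit sphere, with $\varepsilon=1/(mR)$ and $|\mathcal W|\le(3mR)^d$. Index coordinates by $\mathcal W\times\{1,\dots,K\}$. Let $A_{(i,k)}$ be diagonal, with entry $\phi(w,x_i)\mathbf 1_{k=k'}$ at $(w,k')$. For each $w_j\ne0$ let $\tilde w_j\in\mathcal W$ be nearest to $w_j/\|w_j\|$, and set
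\[
u_{jk}\coloneqq\|w_j\|^{L-1}e_{(\tilde w_j,k)},\qquad\alpha_{jk}\coloneqq v_{jk}/\|w_j\|^{L-1}.
\]
Then $|\omega|\le\|v\|$ and $\sum_{j,k}\|u_{jk}\|^2\le KR$. Moreover $f_\omega=\tilde Jv$ and $G_\omega=\tilde J\tilde J^\top$, where $\tilde J$ is the Jacobian after each $w_j$ is replaced by $\|w_j\|\tilde w_j$. We have
\[
\|\tilde J-J_\theta\|_F^2\le m\varepsilon^2R=\frac1{mR}\le\mu .
\]
Since $f_\theta=J_\theta v$ and $\|v\|^2\le R$, the first part of Eq.~\eqref{eq:embed} follows. The last part follows from $G_\omega\preceq2J_\theta J_\theta^\top+2(\tilde J-J_\theta)(\tilde J-J_\theta)^\top$.

In both cases $\ell_0\le C\ell$ and $\rho(\omega)^2\le2\rho(\theta)^2$. Theorem~\ref{thm:kernel} therefore gives, for all $\theta\in\Theta_0$,
\[
\ip\xi{f_\theta-g}\le C\rho(\theta)\sqrt{\ell\,(s(\theta)+1)+V+\|\xi\|^2/m}.
\]
Now use $ab\le\eta a^2+b^2/(4\eta)$ and $\E[V+\|\xi\|^2/m]\le2$, and enlarge $C$.
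\end{proof}

\section{Finite-Sample Generalization with Weight Decay}

Proposition~\ref{prop:offset} involves the weight norm and a distance $\|f_\theta-g\|$, in addition to the soft rank. Calibration will control the norm, and Eq.~\eqref{eq:mid} will control the distance.

\begin{theorem}\label{thm:main}
Consider a factorized network or a branch network. For every $n\ge1$, every $\lambda>0$ and every data distribution for which Assumption~\ref{ass} holds,
\[
\frac{p^3}{4L}\cdot\frac{r-1}n\;\le\;\E[\Gap]\;\le\;C\left(\frac{\ell\,(r+1)}n+\sqrt{U\,\frac{\ell\,(r+1)}n}\right),
\]
where $C$ is bounded by a polynomial in $L$ and $1/p$. In particular, if the trained network is calibrated, or more generally if $U=0$, then
\[
\frac{p^3}{4L}(r-1)\le n\,\E[\Gap]\le C\ell\,(r+1).
\]
\end{theorem}
\begin{proof}
Both $\rank_\lambda(\hat F)$ and $s(\hat\theta)$ are at most $2nK$, so the complement of $\calE$ contributes at most $2/R\le1$ to their means. The matrix $\hat F$ has at most $L$ diagonal blocks, one per layer, and Theorem~\ref{thm:lower} applies to each. Summing over the blocks gives the lower bound.

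For the upper bound, let $\hat\theta'$ be trained on an independent sample of size $n$. Write $\hat f\coloneqq\net_{\hat\theta}$ and $g\coloneqq\net_{\hat\theta'}$, and use the values of $g$ at $x_1,\dots,x_{2n}$ in the definition of $\rho$. Put
\[
X\coloneqq\E[\rho(\hat\theta)^2]<\infty,\qquad a\coloneqq\ell\,(\E[s(\hat\theta)]+1).
\]
On $\calE$ we have $n\hat F\succeq\frac12p^2J_{\hat\theta}^\top J_{\hat\theta}$. Therefore $\E[s(\hat\theta)]\le2r/p^2+1$, and $a\le C\ell(r+1)$.

\emph{Step 1: gaps of Lipschitz statistics.} Let $\varphi(z,u)$ be $1$-Lipschitz in $u$; it may depend on $g$. We claim that
\begin{equation}\label{eq:lip}
\mathcal D(\varphi)\coloneqq\E\sum_{i\le n}\bigl[\varphi(z_{n+i},\hat f(x_{n+i}))-\varphi(z_i,\hat f(x_i))\bigr]\le C\sqrt{aX}.
\end{equation}
We symmetrize with an offset, as in \citet{liang}. Condition on $g$, and let $\delta_i(\theta)$ be the $i$th summand with $\net_\theta$ in place of $\hat f$. Swapping $z_i$ and $z_{n+i}$ negates $\delta_i$ and leaves $P_\eta$ unchanged. With independent random signs $\epsilon_i$, we get
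\[
\mathcal D(\varphi)-\sqrt\pi\,\E[P_\eta(\hat\theta)]\le\E\sup_{\theta\in\Theta_0}\Bigl[\sum_i\epsilon_i\delta_i(\theta)-\sqrt\pi P_\eta(\theta)\Bigr].
\]
Next we use the contraction argument of \citet{maurer}. The function $\delta_i$ is $\sqrt2$-Lipschitz in $f^i_\theta\coloneqq(\net_\theta(x_i),\net_\theta(x_{n+i}))$. For a standard Gaussian $\xi_i\in\R^{2K}$, this means $\delta_i(\theta)-\delta_i(\theta')\le\sqrt\pi\,\E|\ip{\xi_i}{f^i_\theta-f^i_{\theta'}}|$. So for any bounded function $b$,
\begin{align*}
\E_{\epsilon_i}\sup_\theta[\epsilon_i\delta_i(\theta)+b(\theta)]&=\tfrac12\sup_{\theta,\theta'}[\delta_i(\theta)-\delta_i(\theta')+b(\theta)+b(\theta')]\\
&\le\E_{\xi_i}\sup_\theta[\sqrt\pi\ip{\xi_i}{f^i_\theta}+b(\theta)].
\end{align*}
Here we moved the expectation outside the supremum and dropped the absolute value by symmetry in $\theta,\theta'$. Apply this for each $i$ in turn, subtract the centered variable $\sqrt\pi\ip\xi g$, and use Proposition~\ref{prop:offset}. The result is $\mathcal D(\varphi)\le\sqrt\pi(\eta X+Ca/\eta)$. Optimizing over $\eta$ proves Eq.~\eqref{eq:lip}.

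The cost $c$ is $\sqrt2$-Lipschitz, so
\begin{equation}\label{eq:gapX}
n\,\E[\Gap]=\mathcal D(c)\le C\sqrt{aX}.
\end{equation}

\emph{Step 2: the weight norm.} The training objective along the ray $t\hat\theta$ is minimal at $t=1$. Differentiating gives
\[
\mu\|\hat\theta\|^2=-L\sum_{i\le n}\psi(y_i,\hat f(x_i)).
\]
We have $\nabla_u\psi=\nabla_uc+\Sigma(u)u$. The $k$th entry of $\Sigma(u)u$ is $\pi_k(\log\pi_k+H)$, where $H\le\log(K+1)$ is the entropy of $\pi(u)$. Hence $\psi$ is Lipschitz with constant $\sqrt2+2\log(K+1)$, and
\begin{equation}\label{eq:norm}
\mu\,\E\|\hat\theta\|^2\le L\bigl(\mathcal D(\psi)+nU\bigr)\le C\bigl(\sqrt{aX}+nU\bigr).
\end{equation}

\emph{Step 3: the distance on the training inputs.} Let $X_1$ and $X_2$ be the expectations of $\sum_i\|\hat f(x_i)-g(x_i)\|^2$, summed over $i\le n$ and over $i>n$ respectively. Let $\calE'$ be the event that both networks predict probabilities at least $p$ at all $2n$ inputs. Each half of the inputs is a fresh sample for $g$, so $\calE'$ fails with probability at most $3/(nKR)$. Each squared distance is at most $4KR$. The failure of $\calE'$ thus contributes at most $12$ to each of $X_1$ and $X_2$.

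The set of logits whose probabilities are all at least $p$ is convex, and $c$ is $p^2$-strongly convex on it. Compare $\hat\theta$ with the midpoint network of Eq.~\eqref{eq:mid}, using strong convexity on $\calE'$ and convexity elsewhere. This gives
\[
\frac{p^2}8\mathbf 1_{\calE'}\sum_{i\le n}\|\hat f(x_i)-g(x_i)\|^2\le\frac12\sum_{i\le n}\bigl[c_{z_i}(\hat\theta')-c_{z_i}(\hat\theta)\bigr]+\frac\mu2\|\hat\theta'\|^2 .
\]
The sum on the right has mean $n\E[\Gap]$, because $\hat\theta'$ is an independent copy of $\hat\theta$. Therefore
\begin{equation}\label{eq:X1}
X_1\le\frac4{p^2}\bigl(n\,\E[\Gap]+\mu\,\E\|\hat\theta\|^2\bigr)+12 .
\end{equation}

\emph{Step 4: the distance on the fresh inputs.} On $\calE'$ all logits lie within $\log(1/p)$ of zero, so all distances are at most $\beta\coloneqq2\sqrt K\log(1/p)$. The function $\varphi(z,u)\coloneqq\min\{\|u-g(x)\|^2,\beta^2\}$ is $2\beta$-Lipschitz. By Eq.~\eqref{eq:lip},
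\begin{equation}\label{eq:X2}
X_2\le X_1+\mathcal D(\varphi)+12\le X_1+C\sqrt{aX}+12 .
\end{equation}

\emph{Step 5: solving for $X$.} Since $X=1+X_1+X_2+\mu\E\|\hat\theta\|^2$, Eqs.~\eqref{eq:gapX}--\eqref{eq:X2} give $X\le C(1+\sqrt{aX}+nU)$. As $a\ge1$, this implies $X\le C(a+nU)$. Substituting into Eq.~\eqref{eq:gapX} completes the proof.
\end{proof}

When $U=0$, the proof also gives $n\lambda\,\E\|\hat\theta\|^2\le C\ell(r+1)$. This is a one-sided frequentist form of the relation of \citet{mackay}.

\section{Underconfident Models and Tightness}\label{sec:tight}

One family of examples shows that our hypotheses can be met with $r\to\infty$ and that both terms in the upper bound are needed. Let $D$ be large, and put $N\coloneqq D^8$ and $n\coloneqq DN$. Take $K=1$, $L=2$, $x$ uniform on $\{1,\dots,D\}$, and $\Phi(x)=e_xe_x^\top$. For $0\le h\le D$ and $1\le\tau\le D$, let
\[
\Prob(y=1\mid x)=\frac12+\frac h{2\sqrt N},\qquad\lambda=\frac{\tau\sqrt N}{2n}.
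\]
Write $\mathrm{st}(u)\coloneqq\operatorname{sign}(u)(|u|-\tau)_+$. Let $Z$ be standard normal and $\varsigma\coloneqq\mathrm{st}(h+Z)$.

\begin{proposition}\label{prop:example}
For large $D$, Assumption~\ref{ass} holds with $p=1/4$. Up to additive errors $O(1/D)$,
\[
n\,\E[\Gap]=D\,\Prob(|h+Z|>\tau),\qquad r=D\,\E\frac{2|\varsigma|}{2|\varsigma|+\tau},\qquad n\,\E[\psi(y,\net_{\hat\theta}(x))]=D\,\E[\varsigma(\varsigma-h)].
\]
\end{proposition}
\begin{proof}
Fix $x$. Its logit $\beta$ is the inner product of row $x$ of $W_2$ and column $x$ of $W_1$. At a minimizer both have squared norm $|\beta|$. Hence $\beta$ minimizes $\sum_{i\le n:\,x_i=x}c(y_i,\beta)+\mu|\beta|$, where $c(y,\beta)=\log(2\cosh(\beta/2))-(2y-1)\beta/2$.

Let $x$ occur $tN$ times in the training set and $2\bar tN$ times among all $2n$ inputs. Put $S\coloneqq N^{-1/2}\sum_{i\le n:\,x_i=x}(2y_i-1)$ and $b\coloneqq\sqrt N\beta/2$. The optimality condition is
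\[
t\sqrt N\tanh(b/\sqrt N)=\mathrm{st}(S).
\]
The input $x$ contributes $(S-h)b+N(1-t)\log\cosh(b/\sqrt N)$ to $n\,\Gap$. It contributes $b(\sqrt N\tanh(b/\sqrt N)-h)$ to $n\E_z[\psi]$. Its block of $\hat F/\lambda$ has rank at most one, with eigenvalue $2\bar t|b|/(\tau\cosh^2(b/\sqrt N))$.

By Bernstein's inequality, with probability $1-e^{-\Omega(N)}$ we have $|t-1|\le1/2$ and $|S|\le\sqrt N/4$ for all $x$. On this event the predicted probabilities lie in $[1/4,3/4]$, and
\[
|b-\mathrm{st}(S)|=O\bigl(|S|\,|t-1|+|S|^3/N\bigr).
\]
The number $R$ and all quantities above are bounded by a polynomial in $D$. So Assumption~\ref{ass} holds, and the exceptional event is negligible. For each fixed $j$, the $L^j$ norms of $S-h$, $\sqrt N(t-1)$ and $\sqrt N(\bar t-1)$ are bounded. Up to $O(D^{-2})$, the expected contributions of $x$ to $n\,\Gap$, to the soft rank and to $n\E_z[\psi]$ are therefore the means of
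\[
(S-h)\,\mathrm{st}(S),\qquad\frac{2|\mathrm{st}(S)|}{2|\mathrm{st}(S)|+\tau},\qquad\mathrm{st}(S)(\mathrm{st}(S)-h).
\]
The variable $S-h$ is a centered i.i.d.\ sum with variance $1-h^2/n$ and Lyapunov ratio $O(N^{-1/2})$. By the nonuniform Berry--Esseen inequality \citep[Chapter V]{petrov}, its distribution function differs from that of $Z$ by $O(N^{-1/2}(1+|u|)^{-3})$ at $u$. As functions of $u=S-h$, the three expressions have derivatives $O(D(1+|u|))$. Replacing $S$ by $h+Z$ thus costs $O(D^{-3})$. Finally, $\E[Z\varsigma]=\Prob(|h+Z|>\tau)$ by Gaussian integration by parts. Sum over $x$.
\end{proof}

In these examples $\ell=O(\log^3D)$. We draw three conclusions.
\begin{itemize}
\item \emph{The hypotheses are satisfiable, and the lower bound has the right order.} Take $\tau=1$ and a small fixed $h>0$. Then $\E[\varsigma(\varsigma-h)]>0$, so $U=0$. Both $r$ and $n\E[\Gap]$ are of order $D$.

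\item \emph{A logarithmic factor is necessary.} Take $h=0$ and choose $\tau$ with $\Prob(|Z|>\tau)=D^{-1/2}$, so that $\tau^2\sim\log D$. Then $U=0$ and $n\E[\Gap]\sim\sqrt D$. Since $\E|\varsigma|\le\Prob(|Z|>\tau)/\tau$, we have $r=O(\sqrt D/\log D)$.

\item \emph{The underconfidence term is necessary and has the right order.} Take $h=\tau=\sqrt D$, so that $|\varsigma|\le|Z|$. Then $n\E[\Gap]\sim D/2$, $r=O(\sqrt D)$ and $nU=O(D^{3/2})$. The gap exceeds $\ell(r+1)/n$ by a power of $D$, and it is at least a constant times $\sqrt{U(r+1)/n}$.
\end{itemize}

\section{Conclusion}

The soft rank law of \citet{shoham} holds on finite samples, up to logarithms, for overparameterized factorized classifiers of bounded confidence. Calibration must be required of the trained network, and then one scalar inequality is enough. For branch networks the same law holds with the output-layer Fisher matrix and a factor of the branch dimension. The lower bound needs only a layer in which the output is affine.

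Several questions remain open. For factorized networks our upper bound has three logarithms, while our example needs one. We have not proved an upper bound for fully connected nonlinear networks of depth three or more, for minimizers that are only local, or for the soft rank computed from the training inputs alone.

\appendix
\section{A Random Matrix Lemma}

Suppose that $Y_1$ has maximal rank in a linear space of real symmetric matrices. An observation going back to \citet{flanders} shows that $Y_1u=0$ implies $u^\top Yu=0$ for every $Y$ in the space. We need a quantitative version, with near-kernels in place of kernels and only a logarithmic dependence on the dimension. The device of lowering a ridge geometrically, with fresh samples at each scale, is borrowed from spectral sparsification \citep{kapralov}.

We use two published inequalities for symmetric $D\times D$ matrices.
\begin{itemize}
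\item A centered Gaussian matrix satisfies $\E\|Y\|\le\sqrt{2\|\E Y^2\|\log(2D)}$ \citep[Theorem 4.1.1]{tropp15}.
\item If the $X_l$ are independent and centered, $X_l\preceq I$, and $\|\sum_l\E X_l^2\|\le v$, then $\Prob(\lambda_{\max}(\sum_lX_l)\ge t)\le D\exp(-t^2/(2v+2t/3))$ \citep[Theorem 1.4]{tropp12}.
\end{itemize}

\begin{lemma}\label{lem:flanders}
Let $Y$ be a symmetric $D\times D$ matrix with centered, jointly Gaussian entries and $\E Y^2\preceq\sigma^2I$, where $\sigma>0$. Let $T\ge1$ be an integer and $q\coloneqq\lceil1600\log(4DT)\rceil$. Let $Y_{t,l}$, for $0\le t<T$ and $1\le l\le q$, be independent copies of $Y$. Put
\[
S\coloneqq\frac1q\sum_{t,l}Y_{t,l}^2,\qquad\Gamma\coloneqq\sup_{u\ne0}\frac{|u^\top Yu|}{\|u\|\sqrt{u^\top Su+4^{-T}\sigma^2\|u\|^2}} .
\]
With probability at least $3/4$ over the copies, $\E_Y[\Gamma]\le10\sqrt{2\log(4DT)}$.
\end{lemma}
\begin{proof}
Let $\varepsilon_t\coloneqq2^{-t}\sigma$ and $\mathcal T(B)\coloneqq\E_Y[YB^{-1}Y]$. Define $B_0\coloneqq\sigma I$ and
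\[
B_{t+1}\coloneqq\frac14B_t+\varepsilon_{t+1}I+\frac4q\sum_lY_{t,l}B_t^{-1}Y_{t,l}.
\]

We first show that, with probability at least $3/4$,
\begin{equation}\label{eq:inv}
\mathcal T(B_t)\preceq B_t\qquad\text{for all }0\le t\le T .
\end{equation}
This holds for $t=0$. Suppose it holds for $t$, and condition on the earlier rounds. The Gaussian matrix $W\coloneqq B_t^{-1/2}YB_t^{-1/2}$ satisfies $\E W^2\preceq I$. Write $W=\sum_i\gamma_iM_i$ with independent standard normal $\gamma_i$ and symmetric $M_i$. Then
\[
\E W^4=\sum_{i,j}\bigl(M_i^2M_j^2+M_iM_j^2M_i+M_iM_jM_iM_j\bigr)\preceq3I .
\]
Indeed, the first two sums are at most $I$. The third is at most the second, as one sees by summing $(M_iM_j-M_jM_i)(M_iM_j-M_jM_i)^\top\succeq0$.

Apply the second inequality above to $X_l=\E W^2-(B_t^{-1/2}Y_{t,l}B_t^{-1/2})^2$, with $v=3q$ and threshold $q/16$. Except with probability $De^{-q/1600}\le1/(4T)$,
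\[
\mathcal T(B_t)\preceq\frac1q\sum_lY_{t,l}B_t^{-1}Y_{t,l}+\frac1{16}B_t .
\]
Since $B_{t+1}\succeq B_t/4$, we then have $\mathcal T(B_{t+1})\preceq4\mathcal T(B_t)\preceq B_{t+1}$. A union bound proves Eq.~\eqref{eq:inv}.

Next, $B_t\succeq\varepsilon_tI$, so $B_{t+1}\preceq B_t/4+\varepsilon_{t+1}I+4S/\varepsilon_t$. By induction,
\[
B_t\preceq2\varepsilon_tI+4S/\varepsilon_t .
\]
Let $u$ be a unit vector and $\kappa\coloneqq(u^\top Su+\varepsilon_T^2)^{1/2}$. If $\kappa\ge\sigma$, then $u^\top B_0u\le\kappa$. Otherwise some $t\le T$ has $\varepsilon_t\le\kappa<2\varepsilon_t$, and for this $t$ we get $u^\top B_tu\le10\kappa$. Consequently
\[
\Gamma\le10\max_{0\le t\le T}\|B_t^{-1/2}YB_t^{-1/2}\| .
\]
Given the copies, the maximum is the norm of a block diagonal Gaussian matrix of order $D(T+1)\le2DT$. By Eq.~\eqref{eq:inv} its second moment is at most $I$. The first inequality above completes the proof.
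\end{proof}

\end{document}
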